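# Maximum Likelihood on the Whole Validity Range of the Gauss Hypergeometric Class: Spherical-Type Models, Random Designs, and a Non-Gaussian Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bevilacqua, Caamaño-Carrillo, Faouzi and Emery (2025) proved that, in their compactly supported family $\mathcal H$, the maximum likelihood estimator of the microergodic parameter $\theta$ is asymptotically $\mathcal N(0,2\theta^2)$ when the shape satisfies $\mu>1+d/2$. The family is valid for $\mu\ge1$. Its members of largest integral range, which include the triangular, circular, spherical and cubic models, have $\mu=1$, and their spectral densities vanish on infinitely many spheres.

We extend the theory to every valid shape of the Gauss hypergeometric class, for $d\le3$. Under random sampling we determine exactly when the Gaussian limit holds. It holds at the endpoint if the shape is known and the support is estimated. It fails if the true shape is the endpoint, the shape is estimated, and the support is smaller than the diameter of the domain. We then obtain a non-Gaussian approximation with a downward bias. On a regular grid, the estimator for the triangular model need not have a limit law at all.

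## 1. Introduction

Compactly supported covariance functions are common in spatial statistics because they produce sparse matrices. The Gauss hypergeometric ($\mathcal{GH}$) class of Emery and Alegría (2022) contains the classical spherical-type models and the generalized Wendland ($\mathcal{GW}$) family. By maximizing the integral range, Bevilacqua et al. (2025), hereafter BCFE, singled out a subfamily $\mathcal H$ that is valid exactly when its shape parameter satisfies $\mu\ge1$.

Their main inferential result, Theorem 12, concerns $n$ observations in a bounded subset of $\mathbb R^d$, $d\le3$. It states that the maximum likelihood (ML) estimator of the microergodic parameter satisfies
$$\sqrt n\,(\hat\theta_n-\theta_0)\xrightarrow{\mathcal D}\mathcal N(0,2\theta_0^2)\tag{1.1}$$
when shape and support are estimated over a compact set on which $\mu>1+d/2$.

This continues work on the Matérn model by Zhang (2004), Du, Zhang and Mandrekar (2009), Wang and Loh (2011) and Kaufman and Shaby (2013), and on $\mathcal{GW}$ by Bevilacqua et al. (2019). More recently, Simas and Wallin (2026) treated joint ML estimation of the amplitude and exponent of a power-law spectral tail on regular grids. The preprints arXiv:2612.19977 and arXiv:2612.10006 develop general accounts of efficiency and identifiability. To our knowledge, none of these works covers a spectral density that oscillates at leading order.

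Such oscillation occurs at $\mu=1$, the value favored by the integral range. There the spectral density is not comparable with a power law, and the spectral sandwich of BCFE is unavailable. The spherical model has long been known to be awkward for likelihood methods (Mardia and Watkins, 1989; Stein, 1999).

This paper treats the whole validity range, with the endpoint as its main subject. We first show that every valid model is comparable with the Matérn model on bounded sets, even if its spectral density has zeros. From this we obtain strong consistency for all valid shapes, and (1.1) away from the endpoint.

We then settle the endpoint for random designs. With known shape, (1.1) survives because a small change of support acts like a dilation of the design, which hardly alters its distribution. With estimated shape, a one-sided term enters the limit. An example shows that the randomness of the design cannot be dropped.

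Section 2 fixes notation, Section 3 gives the comparison with the Matérn model, and Section 4 states the asymptotic results. The proofs are in the Supplementary Material.

## 2. Background: the Gauss hypergeometric model and its critical members

Fix $\kappa>-1/2$ and $l\ge0$. For $\eta=(\mu,a)\in(0,\infty)^2$, put
$$\delta=\kappa+\frac{d+1}2,\qquad \beta=\delta+\frac\mu2,\qquad\gamma=\beta+l .$$
The function $\sigma^2\mathcal{GH}_{\delta,\beta,\gamma,a}$ is supported in the ball of radius $a$. Its spectral density is $\theta c_\delta g_\eta$, where $c_\delta=\Gamma(\delta)/\{\pi^{d/2}\Gamma(\delta-d/2)\}$,
$$g_\eta(\omega)=\frac{\Gamma(\beta-\delta)\Gamma(\gamma-\delta)}{\Gamma(\beta)\Gamma(\gamma)}\Big(\frac a2\Big)^{2\delta}\,{}_1F_2\Big(\delta;\beta,\gamma;-\frac{a^2|\omega|^2}4\Big),\tag{2.1}$$
and $\theta$ is the microergodic parameter of BCFE:
$$\theta=\frac{\sigma^2}{a^{2\kappa+1}}\,\frac{2^{2\kappa+1}\Gamma(\beta-d/2)\Gamma(\gamma-d/2)}{\Gamma(\beta-\delta)\Gamma(\gamma-\delta)}.\tag{2.2}$$

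The parameter $\eta$ is *valid* if $g_\eta\ge0$. Validity requires
$$s:=\mu-\mu_*\ge0,\qquad\text{where }\ \mu_*:=\delta-l+\tfrac12,$$
and this condition is sufficient when $l\le d/2+\kappa$ (Cho and Yun, 2018; BCFE, Theorem 2). We call a valid model *critical* if $\mu=\mu_*$. There are two principal examples.

1. **The family $\mathcal H$** has $l=d/2+\kappa$ and $\mu_*=1$. For $\kappa=0$, its critical members in $d=1,2,3$ are the triangular, circular and spherical models. For $d=3$ and $\kappa=1,2$ they are the cubic and penta models.
2. **The family $\mathcal{GW}$** has $l=1/2$ and $\mu_*=\delta$. Its critical members include the original Wendland functions in odd dimension.

Let $D\subset\mathbb R^d$ be bounded, and let $S_n=\{x_1,\dots,x_n\}\subset D$ consist of distinct sites. Write $G_n(\eta)$ for the covariance matrix of the model at these sites when $\theta=1$. Write $M_n$ for the Matérn correlation matrix with smoothness $\kappa+1/2$ and unit scale, whose spectral density is $c_\delta(1+|\omega|^2)^{-\delta}$.

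Throughout, $\Theta=[\mu_L,\mu_U]\times[a_L,a_U]$ is any rectangle of valid parameters. We allow $\mu_L=\mu_*$. We also allow $\mu_L=\mu_U$, which means that the shape is known.

## 3. Comparison with the Matérn model

For $\mathcal H$ with $\mu=1$, the function (2.1) is a multiple of $|\omega|^{1-2\delta}J^2_{\delta-1/2}(a|\omega|/2)$. It therefore has no power-law lower bound. On a bounded set the zeros do no harm.

**Theorem 1.** *In every dimension there are constants $0<c<C<\infty$ such that*
$$cM_n\preceq G_n(\eta)\preceq CM_n$$
*for all $n$, all $S_n\subset D$ and all $\eta\in\Theta$.*

This strengthens the conclusion of the validity theorem of BCFE. Whenever the model is positive semidefinite, its reproducing kernel Hilbert space on a bounded set is the restriction of the Sobolev space $H^\delta(\mathbb R^d)$.

## 4. Asymptotic properties of the maximum likelihood estimator

From now on $d\le3$. Let $\mathbf Z_n$ collect the values on $S_n$ of a zero-mean Gaussian field with parameters $\theta_0>0$ and $\eta_0=(\mu_0,a_0)\in\Theta$. Let $(\hat\theta_n,\hat\mu_n,\hat a_n)$ be any measurable maximizer of the likelihood over $(0,\infty)\times\Theta$.

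We begin with deterministic designs. Let $q_n$ be the smallest distance between two sites.

**Theorem 2.** *Assume that $\mu_L>\mu_*$, or that $\log(1/q_n)=O(\log n)$. Then:*

(i) *$\hat\theta_n-\theta_0=O\big(\sqrt{\log n/n}\big)$ almost surely;*

(ii) *if $\mu_0>\mu_*$ or $a_0>\operatorname{diam}D$, then (1.1) holds.*

For $\mathcal H$, this contains Theorems 11 and 12 of BCFE, with $1+d/2$ replaced by $1$.

For critical models we use the following design.

**(R)** The set $D$ is open, bounded and connected, with Lipschitz boundary. The sites are i.i.d. and independent of the field. Their density is Lipschitz and bounded away from zero on $D$.

Under (R), almost surely $q_n\ge n^{-4}$ for all large $n$, so Theorem 2 applies. Let $\bar\lambda_n$ and $v_n^2$ be the mean and variance of the $n$ eigenvalues of $G_n(\eta_0)^{-1}M_n$, and put
$$b_n=(\bar\lambda_n-1)/v_n .$$
The next theorem is our main result.

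**Theorem 3.** *Assume (R) and $\mu_0=\mu_*$.*

(i) *If the shape is known, or if $a_0\ge\operatorname{diam}D$, then (1.1) holds.*

(ii) *If $\mu_U>\mu_*$ and $a_0<\operatorname{diam}D$, then*
$$\sqrt{\frac n2}\Big(\frac{\hat\theta_n}{\theta_0}-1\Big)=\xi_{1n}-b_n\,\xi_{2n}^++o_p(1),\qquad
\frac{v_n\log n}{d}\sqrt{\frac n2}\,(\hat\mu_n-\mu_*)=\xi_{2n}^++o_p(1).$$
*Here $(\xi_{1n},\xi_{2n})$ is asymptotically standard bivariate normal and asymptotically independent of the design. In probability, $b_n$ and $v_n$ are positive and bounded away from zero and infinity.*

(iii) *If $a_0<\operatorname{diam}D$, then $\hat a_n-a_0=o_p(n^{-1/2})$, and the ML estimator of the variance satisfies $\hat\sigma_n^2/\sigma_0^2=\hat\theta_n/\theta_0+o_p(n^{-1/2})$.*

In case (ii), every subsequential limit of the first statistic is the law of $\xi_1-b\,\xi_2^+$, with $\xi_1$, $\xi_2$ and $b>0$ independent. By Cramér's decomposition theorem this law is not Gaussian. Theorems 2 and 3 thus give an exact criterion:

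> Under (R), the limit (1.1) fails if and only if $\mu_0=\mu_*<\mu_U$ and $a_0<\operatorname{diam}D$.

For example, fit the spherical model in $\mathbb R^3$ with unknown sill $\sigma^2$ and range $a$. Under (R), the estimator of $\sigma^2/a$ satisfies (1.1). If $a_0<\operatorname{diam}D$, then also $\sqrt n(\hat\sigma_n^2-\sigma_0^2)\to\mathcal N(0,2\sigma_0^4)$.

Part (i) does not extend to all well-spread designs.

**Proposition 1.** *Consider the triangular model in $d=1$, with known shape, $x_j=j/n$ and $a_L<a_0=3/4<a_U$. Then (1.1) holds along $n\equiv2\pmod 4$. Along odd $n$, the limit is a centered normal law with variance strictly greater than $2\theta_0^2$.*

## 5. Concluding Remarks

Maximum likelihood estimates $\theta$ consistently on the whole validity range, but its distribution changes at the critical shape. A practitioner who fixes a spherical-type model and samples at random may keep the usual standard error. If the shape is also estimated, the extra term in Theorem 3(ii) must be taken into account.

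We have not proved that $b_n$ converges, and our rate for $\hat a_n$ is not claimed to be optimal. The limit law of critical models on regular grids in $d=2,3$ remains open. As in BCFE, the smoothness is assumed known.

---

# Supplementary Material

## S1. Notation and preliminary lemmas

The constants $c,C$ and the small exponent $\epsilon$ are positive, do not depend on $n$ or $\eta$, and may change from line to line. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Fourier transforms are normalized by $\chi(h)=\int e^{i\zeta\cdot h}\hat\chi(\zeta)\,d\zeta$.

Put $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$ and $m(\omega)=\langle\omega\rangle^{-2\delta}$. We often use Peetre's inequality $\langle\omega+\zeta\rangle^t\le C_t\langle\omega\rangle^t\langle\zeta\rangle^{|t|}$. For real functions $f$ and $\phi$, define
$$K[f]=\Big(\int e^{i\omega\cdot(x_j-x_k)}f(\omega)\,d\omega\Big)_{j,k},\qquad T[\phi]=K[m]^{-1/2}K[\phi m]K[m]^{-1/2}.$$

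Let $\mathbb V$ be the span of the functions $e^{-i\omega\cdot x_j}$ in $L^2(m)$, and let $P$ be the orthogonal projection onto $\mathbb V$. Then $T[\phi]$ is the matrix of $p\mapsto P(\phi p)$ in an orthonormal basis of $\mathbb V$. Deleting $k$ sites replaces $X=T[\phi]$ by its compression $X'$ to a subspace of codimension $k$, and
$$\|X\|_F^2\le\|X'\|_F^2+2k\|X\|^2.\tag{S.1}$$

With the subscript $0$ standing for $\eta_0$, set
$$w_\eta=g_\eta/m-1,\qquad \Sigma_\eta=T[1+w_\eta]=M_n^{-1/2}G_n(\eta)M_n^{-1/2},\qquad W_\eta=\Sigma_\eta-\Sigma_0 .$$

**Lemma 1.** *The following hold uniformly on $\Theta$.*

(a) *There is a smooth nonvanishing complex function $\eta\mapsto k_\eta$ such that*
$$w_\eta(\omega)=\Re\{k_\eta\langle\omega\rangle^{-s}e^{ia|\omega|}\}+r_\eta(\omega),\qquad |r_\eta|\le C\langle\omega\rangle^{-1},\quad|\nabla_\eta r_\eta|\le C.$$

(b) *There is an integer $N$ such that, for $0<t\le1$ and every smooth even real $\chi$ supported in $\{|h|\le a-t\}$,*
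$$|\hat\chi*(mw_\eta)|\le Ct^{-N}\|\chi\|_{C^N}\,m\,\langle\omega\rangle^{-7/4}.$$

*Proof.* Let $\mu$ range over a small complex neighborhood of $[\mu_L,\mu_U]$, so that $\Re s\ge-1/4$. Put $p=\beta+\gamma-\delta-1=2\delta+s-1/2$. We use the Mellin–Barnes integrals (Luke, 1969)
$$\frac{\Gamma(\delta)}{\Gamma(\beta)\Gamma(\gamma)}\,{}_1F_2\Big(\delta;\beta,\gamma;-\frac{z^2}4\Big)=\frac1{2\pi i}\int\frac{\Gamma(v)\Gamma(\delta-v)}{\Gamma(\beta-v)\Gamma(\gamma-v)}\Big(\frac z2\Big)^{-2v}dv,$$
$$\Big(\frac z2\Big)^{-p}J_p(z)=\frac1{2\pi i}\int\frac{\Gamma(v)}{\Gamma(p+1-v)}\Big(\frac z2\Big)^{-2v}dv .$$
Both converge absolutely on a vertical line with small positive real part.

By Stirling's series, there are polynomials $e_0=1,e_1,e_2,e_3$ in $\mu$ such that
$$\Gamma(v)\Big\{\frac{\Gamma(\delta-v)}{\Gamma(\beta-v)\Gamma(\gamma-v)}-\sum_{j=0}^3\frac{e_j}{\Gamma(p+j+1-v)}\Big\}=O\big(|v|^{2\Re v-\Re p-5}\big)$$
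as $|\Im v|\to\infty$ in vertical strips. Move the contour for this difference to $\Re v=\delta+7/8$, where the bound is $O(|v|^{-5/2})$. Only the pole at $v=\delta$ is crossed. With $z=a|\omega|$, we obtain
$$|\omega|^{2\delta}g_\eta(\omega)=1+\frac{\Gamma(\beta-\delta)\Gamma(\gamma-\delta)}{\Gamma(\delta)}\sum_{j=0}^3e_j\Big(\frac z2\Big)^{2\delta-p-j}J_{p+j}(z)+R_\mu(z),\tag{S.2}$$
where $|R_\mu|+|zR_\mu'|\le Cz^{-7/4}$.

Hankel's formula $J_p(z)=\sqrt{2/(\pi z)}\{\cos(z-p\pi/2-\pi/4)+O(1/z)\}$ is locally uniform in complex $p$, and the derivative of its error term is also $O(1/z)$. Inserting it in (S.2) gives (a) for $|\omega|\ge1$, with
$$k_\eta=\frac{\Gamma(\beta-\delta)\Gamma(\gamma-\delta)}{\sqrt\pi\,\Gamma(\delta)}\Big(\frac2a\Big)^{s}e^{-i\pi(\delta+s/2)}.$$
The $\mu$-derivative of the remainder is bounded by Cauchy's estimate. For $|\omega|\le1$, part (a) follows from smoothness.

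For (b), formula (S.2) writes $mw_\eta$ as a linear combination of the functions $z^{-p-j}J_{p+j}(z)$, plus a term of size $O(m\langle\omega\rangle^{-7/4})$. Take $N>2\delta+d+2$. By Peetre's inequality, convolution with $\hat\chi$ preserves the bound on the last term, up to a factor $C\|\chi\|_{C^N}$.

Each Bessel term is the Fourier transform of a multiple of $(a^2-|h|^2)_+^{p+j-d/2}$. The product of this function with $\chi$ has compact support and $C^N$ norm at most $Ct^{-N}\|\chi\|_{C^N}$. Its transform is therefore at most $Ct^{-N}\|\chi\|_{C^N}\langle\omega\rangle^{-N}$. ∎

In the next lemma, (b) rests on the leverage bound of BCFE, and (c) is a Bernstein inequality of the type proved by Narcowich, Ward and Wendland (2006). Fix $\alpha=\min(1,\delta-d/2)$.

**Lemma 2.**

(a) *If $|\phi|\le\phi'$, then $\|T[\phi]\|\le\|T[\phi']\|$ and $\|T[\phi]\|_F\le\|T[\phi']\|_F$. Also $\|T[\phi]\|_F^2\le\operatorname{tr}T[\phi^2]$.*

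(b) *For $\phi\ge0$, $\operatorname{tr}T[\phi]\le C\int\phi$. For $0<t<d$, $\operatorname{tr}T[\langle\omega\rangle^{-t}]\le Cn^{1-t/d}$.*

(c) *If the sites are $q$-separated with $q\le1$, then $\|T[\langle\omega\rangle^\alpha]\|\le Cq^{-\alpha}$.*

*Proof.* (a) The matrices $T[\phi']\pm T[\phi]$ are positive semidefinite, so their product has nonnegative trace. This gives the first two bounds. The third follows from $\|P(\phi p)\|\le\|\phi p\|$.

(b) We have $\operatorname{tr}T[\phi]=\int\phi\Lambda$, where
$$\Lambda(\omega)=m(\omega)\sup\{|p(\omega)|^2:p\in\mathbb V,\ \|p\|=1\},\qquad\int\Lambda=n .$$
If $\chi\in C_c^\infty$ equals $1$ on $D$, then $p=\hat\chi*p$ for $p\in\mathbb V$. The Cauchy–Schwarz and Peetre inequalities then give $\Lambda\le C$. For the second bound, split the integral at $|\omega|=n^{1/d}$.

(c) Choose a smooth $\chi$ supported in the open unit ball, with $\chi(0)=1$, $\hat\chi\ge0$, and $\hat\chi>0$ on the closed unit ball. For $p=\sum c_je^{-i\omega\cdot x_j}$ and $R\ge1/q$,
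$$R^{-d}\int|p(\omega)|^2\hat\chi(\omega/R)\,d\omega=\sum|c_j|^2 .$$
Hence $\int_{|\omega|\le R}|p|^2\le CR^d\sum|c_j|^2$. Since $\hat\chi(q\omega)\le Cq^{-2\delta}m(\omega)$, we also have $\sum|c_j|^2\le Cq^{d-2\delta}\|p\|^2$.

Now split $\int|p|^2\langle\omega\rangle^\alpha m$ into the ball $|\omega|\le1/q$ and the dyadic shells outside it. The ball contributes at most $Cq^{-\alpha}\|p\|^2$. So do the shells together, because $\alpha<2\delta-d$. ∎

Lemma 1(a) gives
$$|w_\eta-w_{\eta'}|\le C\min\{1,\ |\mu-\mu'|(1+\log\langle\omega\rangle)+|a-a'|\langle\omega\rangle\}.\tag{S.3}$$
For $q$-separated sites, Lemma 2 therefore yields
$$\|\Sigma_\eta-\Sigma_{\eta'}\|\le C(|\eta-\eta'|/q)^\alpha.\tag{S.4}$$
If $\mu_L>\mu_*$, then also $|w_\eta|\le C\langle\omega\rangle^{-\epsilon}$. Combined with (S.3), this gives $\|\Sigma_\eta-\Sigma_{\eta'}\|\le C|\eta-\eta'|^\epsilon$ for every design.

Under either hypothesis of Theorem 2, the family $\{\Sigma_\eta\}$ thus has *polynomial nets*: for each fixed $j$, it has an $n^{-j}$-net whose size is polynomial in $n$.

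## S2. Proofs of the Theorems

### S2.1. Proof of Theorem 1

The upper bound follows from $g_\eta\le Cm$.

For the lower bound we use the Logvinenko–Sereda theorem in the form given by Kovrijkine (2001). Suppose that a set $\Omega$ occupies a fraction at least $\lambda>0$ of every cube of side $L$. If $f\in L^2(\mathbb R^d)$ has Fourier transform supported in a ball of radius $r$, then
$$\int|f|^2\le C(d,\lambda,L,r)\int_\Omega|f|^2 .$$

By Lemma 1(a), the set $\Omega=\{g_\eta\ge m/2\}$ contains every sufficiently large $\omega$ with $\Re(k_\eta e^{ia|\omega|})\ge0$. These points form shells of width $\pi/a$, repeated with period $2\pi/a$. So $\Omega$ satisfies the hypothesis, with $L$ and $\lambda$ independent of $\eta$.

Fix a nonzero $\varphi\in C_c^\infty$ and let $p\in\mathbb V$. Apply the theorem to $f=p\,\hat\varphi(\cdot-\zeta)$, multiply by $m(\zeta)$, and integrate over $\zeta$. By Peetre's inequality, $\int m(\zeta)|\hat\varphi(\omega-\zeta)|^2d\zeta\asymp m(\omega)$. Therefore
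$$\int|p|^2m\le C\int_\Omega|p|^2m\le2C\int|p|^2g_\eta ,$$
where the last step uses $g_\eta\ge0$. ∎

From here on we use without comment that all $\Sigma_\eta$ have their spectra in a fixed interval $[c,C]$.

### S2.2. Proof of Theorem 2

**Lemma 3.** *If $X=W_\eta$ or $X=\Sigma_\eta-I$, then $|\operatorname{tr}X|\le Cn^{5/12}(1+\|X\|_F)$.*

*Proof.* Write $X=T[\phi]$. Fix a smooth even $\chi$ supported in $\{|h|\le a_L/2\}$ with $\chi(0)=1$, and put $\phi_\chi=\{\hat\chi*(m\phi)\}/m$. Since $7d/12\le7/4$, Lemmas 1(b) and 2(b) give $|\operatorname{tr}T[\phi_\chi]|\le Cn^{5/12}$.

Translating $f$ by $\zeta$ conjugates $K[f]$ by the unitary matrix $\operatorname{diag}(e^{i\zeta\cdot x_j})$. Hence
$$\operatorname{tr}T[\phi_\chi]=\int\hat\chi(\zeta)\operatorname{tr}(B_\zeta^{-1}X)\,d\zeta,\qquad B_\zeta=T[m(\cdot+\zeta)/m].$$
By Peetre's inequality, $\|B_\zeta^{-1}\|\le C\langle\zeta\rangle^{2\delta}$ and
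$$|m(\omega+\zeta)/m(\omega)-1|\le C\langle\zeta\rangle^{2\delta+2}\langle\omega\rangle^{-1}.$$
Lemma 2 with $t=d/6$ then gives $\|B_\zeta^{-1}-I\|_F\le C\langle\zeta\rangle^{4\delta+2}n^{5/12}$. Since $\int\hat\chi=1$, we conclude that $|\operatorname{tr}T[\phi_\chi]-\operatorname{tr}X|\le Cn^{5/12}\|X\|_F$. ∎

Write $(\theta_0M_n)^{-1/2}\mathbf Z_n=\Sigma_0^{1/2}Y$, where $Y\sim\mathcal N(0,I)$. Put $u=\theta/\theta_0-1$, and let $\ell(u,\eta)$ be the log-likelihood. The next lemma starts from a standard Hellinger argument; compare Wong and Shen (1995).

**Lemma 4.** *Under the hypothesis of Theorem 2, for large $n$ and with probability at least $1-n^{-2}$,*
$$\sqrt n\,|\hat u|+\|W_{\hat\eta}\|_F\le C\sqrt{\log n},\tag{S.5}$$
$$n\log(1+\hat u)=n\log(|Y|^2/n)-\operatorname{tr}(\Sigma_0^{-1}W_{\hat\eta})+O(\log n).\tag{S.6}$$

*Proof.* Outside an event of exponentially small probability, $n/2\le|Y|^2\le2n$. Then $1+\hat u=Y^\top\Sigma_0^{1/2}\Sigma_{\hat\eta}^{-1}\Sigma_0^{1/2}Y/n$ lies in a fixed compact subinterval of $(0,\infty)$.

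For $1+u$ in that interval, let $\lambda_j$ be the eigenvalues of $(1+u)\Sigma_0^{-1}\Sigma_\eta$. Then
$$\mathbb E\,e^{\{\ell(u,\eta)-\ell(0,\eta_0)\}/2}=\prod_j\cosh\big(\tfrac12\log\lambda_j\big)^{-1/2}\le\exp\{-c\|(1+u)\Sigma_\eta-\Sigma_0\|_F^2\}.$$
When $|Y|^2\le2n$, the log-likelihood is $Cn$-Lipschitz in $(1+u)\Sigma_\eta$ for the operator norm. Markov's inequality and a union bound over a polynomial net therefore give, with the stated probability and for all such $(u,\eta)$,
$$\ell(u,\eta)-\ell(0,\eta_0)+c\|u\Sigma_0+(1+u)W_\eta\|_F^2\le C\log n.\tag{S.7}$$

At the maximizer the likelihood difference is nonnegative, so the norm in (S.7) is at most $C\sqrt{\log n}$. In particular, $\|W_{\hat\eta}\|_F\le C(\sqrt{\log n}+\sqrt n|\hat u|)$. Taking traces and using Lemma 3, we get
$$cn|\hat u|\le C\sqrt{n\log n}+Cn^{5/12}\big(\sqrt{\log n}+\sqrt n|\hat u|\big).$$
This proves (S.5).

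By (S.7), the profile log-likelihoods at $\hat\eta$ and at $\eta_0$ differ by $O(\log n)$. Equivalently,
$$n\log(1+\hat u)+\log\det(\Sigma_0^{-1}\Sigma_{\hat\eta})=n\log(|Y|^2/n)+O(\log n).$$
The log-determinant equals $\operatorname{tr}(\Sigma_0^{-1}W_{\hat\eta})+O(\|W_{\hat\eta}\|_F^2)$, which gives (S.6). ∎

*Proof of Theorem 2.* Part (i) follows from (S.5) and the Borel–Cantelli lemma.

By (S.6) and the central limit theorem for $|Y|^2$, the limit (1.1) holds whenever
$$\operatorname{tr}(\Sigma_0^{-1}W_{\hat\eta})=o_p(\sqrt n).\tag{S.8}$$
Write $\Sigma_0^{-1}=I+(\Sigma_0^{-1}-I)$ and use Lemma 3 and (S.5). We see that (S.8) follows from
$$\|\Sigma_0-I\|_F=O_p(n^{1/2-\epsilon}).\tag{S.9}$$

If $\mu_0>\mu_*$, then $|w_0|\le C\langle\omega\rangle^{-\epsilon}$, and Lemma 2 gives (S.9).

If $a_0>\operatorname{diam}D$, choose $\chi$ in Lemma 1(b) equal to $1$ for $|h|\le\operatorname{diam}D$. Then $K[mw_0]=K[\hat\chi*(mw_0)]$, so $\|\Sigma_0-I\|_F^2\le C\int\langle\omega\rangle^{-7/2}d\omega<\infty$. ∎

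### S2.3. Proof of Theorem 3

We argue conditionally on the design, except where its distribution is used. Tight design-dependent factors are treated as constants. This is legitimate after discarding an event of arbitrarily small probability.

Theorem 2 covers $a_0>\operatorname{diam}D$. If $a_0=\operatorname{diam}D$, delete the $O_p(nt)$ sites within distance $t$ of $\partial D$. The remaining sites have diameter at most $a_0-2t$. Repeat the last step of Section S2.2, with a cutoff supported in $\{|h|\le a_0-t\}$ and satisfying $\|\chi\|_{C^N}\le Ct^{-N}$. By (S.1),
$$\|\Sigma_0-I\|_F^2\le Ct^{-4N}+O_p(nt).$$
The choice $t=n^{-1/(4N+1)}$ gives (S.9), and hence (1.1).

For the rest of the proof, $a_0<\operatorname{diam}D$. Since $D$ is connected, it contains two points at distance $a_0$. Fix a nonnegative $\varphi\in C_c^\infty(D)$ that is positive at both points, with $\int|\hat\varphi|^2=1$. The function
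$$\Phi(h)=\int e^{i\omega\cdot h}|\hat\varphi(\omega)|^2d\omega$$
is a positive multiple of $\int\varphi(x)\varphi(x+h)\,dx$. Hence $\Phi(a_0\mathbf v)\ge c$ on a nonempty open set $U$ of unit vectors $\mathbf v$.

Four lemmas are needed. The first is a version of a result of Krieg and Sonnleitner (2024).

**Lemma 5.** *There is $\Xi_n=O_p(1)$ such that every $f\in H^\delta(\mathbb R^d)$ vanishing on $S_n$ satisfies*
$$\|f\|_{L^1(\operatorname{supp}\varphi)}\le\Xi_n\,n^{-\delta/d}\|f\|_{H^\delta}.\tag{S.10}$$

*Proof.* Let $|f|_{\delta,Q}$ be the Sobolev–Slobodeckij seminorm on a cube $Q$. On the unit cube, $f$ is within $C|f|_{\delta,Q}$ in supremum norm of a polynomial of degree less than $\delta$. This follows from Dupont and Scott (1980) and the Sobolev embedding.

Call a cube *good* if each of its $L^d$ congruent subcubes contains a site. For a large fixed $L$, the supremum of such a polynomial on a good cube is at most twice its maximum modulus at the sites in the cube. By scaling, $\|f\|_{L^2(Q)}\le Cr^\delta|f|_{\delta,Q}$ on every good cube of side $r$.

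Consider the grids of side $r_j=2^jn^{-1/d}$, for those $j\ge0$ with $r_j\le n^{-1/(2d)}$. For large $n$, a level-$j$ cube meeting $\operatorname{supp}\varphi$ lies in $D$ and fails to be good with probability at most $C\exp(-c2^{jd})$. With probability tending to one, all such cubes at the last level are good.

Let $E_j$ be the set of points of $\operatorname{supp}\varphi$ whose first good level is $j$. Then $\mathbb E|E_j|\le C\exp(-c2^{jd})$. For disjoint cubes, $\sum_Q|f|_{\delta,Q}^2\le C\|f\|^2_{H^\delta}$. Therefore $\int_{E_j}|f|\le C|E_j|^{1/2}r_j^\delta\|f\|_{H^\delta}$. It remains to sum over $j$ and note that $\sum_j2^{j\delta}|E_j|^{1/2}$ has bounded mean. ∎

The second lemma shows that the design detects the oscillation of the spectral density.

**Lemma 6.** *Suppose that $\mu_0=\mu_*$ and that (S.10) holds with $\Xi_n$ bounded. There are $R_0,c_0>0$ such that, for $R_0\le R\le c_0n^{1/d}$ and all $\eta\in\Theta$,*
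$$\rho:=\min\{1,\ s\log R+|a-a_0|R\}\le C\big\{R^{-d/2}\|W_\eta\|_F+(Rn^{-1/d})^{2\delta}\big\}.\tag{S.11}$$
*Moreover, for large $n$,*
$$\min_{y\in\mathbb R}\|\Sigma_0-yI\|_F^2\ge cn.\tag{S.12}$$

*Proof.* *Step 1: test functions.* Let $(\cdot,\cdot)$ be the inner product of $L^2(m)$, and put $\psi_\zeta=\hat\varphi(\cdot-\zeta)/m(\zeta)^{1/2}$. The inequalities of Peetre and Young give $\|\psi_\zeta\|\le C$ and $\int|(p,\psi_\zeta)|^2d\zeta\le C\|p\|^2$. Summing over an orthonormal basis of eigenvectors of $P\phi P$ in $\mathbb V$, we obtain
$$\int|(\phi P\psi_\zeta,P\psi_\zeta)|^2d\zeta\le C\|T[\phi]\|_F^2.\tag{S.13}$$

If $p\perp\mathbb V$, then $f(x)=\int e^{i\omega\cdot x}p\,m\,d\omega$ vanishes on $S_n$ and has $H^\delta$ norm at most $C\|p\|$. Also $|(p,\psi_\zeta)|\le C\langle\zeta\rangle^\delta\int\varphi|f|$. For $R\le|\zeta|\le2R$, inequality (S.10) thus gives
$$\|\psi_\zeta-P\psi_\zeta\|\le C\varepsilon_R,\qquad\varepsilon_R=(Rn^{-1/d})^\delta .$$

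Take $\phi=w_\eta-w_0$ and put $\mathcal D(\zeta)=(\phi\psi_\zeta,\psi_\zeta)$. By (S.3), $|\phi(\omega)|\le C\rho\langle\omega-\zeta\rangle$, so $\|\phi\psi_\zeta\|\le C\rho$. Since $\phi$ is bounded,
$$|\mathcal D(\zeta)-(\phi P\psi_\zeta,P\psi_\zeta)|\le C(\rho\,\varepsilon_R+\varepsilon_R^2).\tag{S.14}$$

*Step 2: the size of $\mathcal D$.* Write $\zeta=t\mathbf v$ with $|\mathbf v|=1$ and $t\ge1$. By Lemma 1(a),
$$(w_\eta\psi_\zeta,\psi_\zeta)=\Re\{t^{-s}e^{iat}\Psi_\eta(\zeta)\}+(r_\eta\psi_\zeta,\psi_\zeta),$$
where
$$\Psi_\eta(\zeta)=k_\eta\int\Big(\frac{\langle\zeta+\omega\rangle}t\Big)^{-s}e^{ia(|\zeta+\omega|-t)}\frac{m(\zeta+\omega)}{m(\zeta)}|\hat\varphi(\omega)|^2d\omega .$$
Both $\Psi_\eta$ and $(r_\eta\psi_\zeta,\psi_\zeta)$ are Lipschitz in $\eta$, uniformly in $\zeta$. As $t\to\infty$, they converge to $k_\eta\Phi(a\mathbf v)$ and $0$ respectively, uniformly in $\eta$ and $\mathbf v$. We claim that
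$$\frac1R\int_R^{2R}\mathcal D(t\mathbf v)^2dt\ge c\rho^2\qquad(\mathbf v\in U,\ R\ge R_0).\tag{S.15}$$

First let $|\eta-\eta_0|\le\epsilon_0$, where $\epsilon_0$ is a small constant. If $\log R\ge1/\epsilon_0$, then $|\eta-\eta_0|\le\epsilon_0\rho$. Put $\Delta(t)=t^{-s}e^{i(a-a_0)t}-1$. On $[R,2R]$ we have $|\Delta|\le C\rho$ and $|\Delta'|\le C\epsilon_0\rho$, and for large $R$,
$$\mathcal D(t\mathbf v)=\Phi(a_0\mathbf v)\,\Re\{k_0e^{ia_0t}\Delta(t)\}+O(\epsilon_0\rho).$$
Integration by parts shows that the mean of $e^{2ia_0t}\Delta^2$ over $[R,2R]$ is $O(\epsilon_0\rho^2)$. On the other hand,
$$|\Delta|^2=(1-t^{-s})^2+4t^{-s}\sin^2\{(a-a_0)t/2\}$$
has mean at least $c\rho^2$. Indeed, if $s\log R\ge1$ the first term suffices. Otherwise $t^{-s}\ge c$, and the two terms have means at least $c(s\log R)^2$ and $c\min(1,|a-a_0|R)^2$. Since $2(\Re z)^2=|z|^2+\Re(z^2)$, this proves (S.15) when $\epsilon_0$ is small enough.

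Next let $|\eta-\eta_0|>\epsilon_0$. Then $s$ or $|a-a_0|$ exceeds $\epsilon_0/2$. So the mean of $\mathcal D(t\mathbf v)e^{-ia_0t}$ over $[R,2R]$ tends uniformly to $-k_0\Phi(a_0\mathbf v)/2$. The Cauchy–Schwarz inequality gives (S.15) again.

*Step 3: conclusion.* Integrate over the sector $\mathbf v\in U$, $R\le t\le2R$, whose volume is of order $R^d$. By (S.13)–(S.15),
$$\rho\le C\big(R^{-d/2}\|W_\eta\|_F+\rho\,\varepsilon_R+\varepsilon_R^2\big).$$
For small $c_0$ this yields (S.11).

In (S.12) the minimizing $y$ is bounded. Take $\phi=1+w_0-y$. Then
$$(\phi\psi_\zeta,\psi_\zeta)=\Phi(a_0\mathbf v)\Re(k_0e^{ia_0t})+1-y+o(1),$$
which has mean square at least $c$ on the sector. Replacing $\psi_\zeta$ by $P\psi_\zeta$ costs $O(\varepsilon_R)$. Now apply (S.13), with $R$ a small multiple of $n^{1/d}$. ∎

Apply (S.11) at $\hat\eta$, with $R=n^{\nu/d}$ and $\nu=4\delta/(4\delta+d)\in(2/3,1)$. By (S.5), the right side is $O(n^{-\nu/2}\sqrt{\log n})$. For $d\le3$,
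$$\nu\Big(\frac12+\frac1d\Big)>\frac{d+2}{3d}\ge\max\Big(\frac12,\frac1d\Big).$$
Hence there is a fixed $\epsilon_1>0$ such that, with probability tending to one,
$$\hat s\le n^{-1/3},\qquad|\hat a_n-a_0|\le n^{-\epsilon_1}\min(n^{-1/2},n^{-1/d}).\tag{S.16}$$

The third lemma is the central step. It shows that random sampling makes the support asymptotically orthogonal to the other parameters. Write $\Sigma_a$ and $W_a$ for $\Sigma_{(\mu_*,a)}$ and $W_{(\mu_*,a)}$.

**Lemma 7.** *Under (R), with probability tending to one,*
$$|\operatorname{tr}(\Sigma_0^{-j}W_a)|\le Cn^{1/2-\epsilon}(1+\|W_a\|_F),\qquad j=1,2,$$
*simultaneously for all $a\in[a_L,a_U]$ with $|a-a_0|\le n^{-\epsilon_1}\min(n^{-1/2},n^{-1/d})$.*

*Proof.* Let $f(x)=\log x$ if $j=1$, and $f(x)=1-1/x$ if $j=2$. For a finite set of sites $S$, define $F_a(S)=\operatorname{tr}f(\Sigma_a(S))$ and
$$\mathcal F_a(S)=F_a(S)-F_{a_0}(S)=\int_0^1\operatorname{tr}\{(\Sigma_0+tW_a)^{-j}W_a\}\,dt .$$
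Theorem 1 is used below on a ball containing all the small dilations of $D$.

*Step 1: deleting sites.* Let $S'$ be obtained from $S$ by deleting $k$ sites. By block inversion, the inverse of a positive definite matrix differs by a matrix of rank at most $k$ from the inverse of its compression, extended by zero. For the squared inverses the rank is at most $2k$. All these matrices are bounded, so
$$|\mathcal F_a(S)-\mathcal F_a(S')|\le C\min\{\sqrt k\,\|W_a(S)\|_F,\ k\|W_a(S)\|\}.\tag{S.17}$$
The same argument along the segment from $I$ to $\Sigma_a$ gives
$$|F_a(S)-F_a(S')|\le Ck.\tag{S.18}$$

Put $q=n^{-1/d-\epsilon_1/2}$. Let $S^\circ$ consist of the sites of $S$ at distance at least $q$ from all the others. Since $\mathbb E|S_n\setminus S_n^\circ|\le Cn^2q^d$, with probability tending to one
$$|S_n\setminus S_n^\circ|\le n^{1-\epsilon_1/4}.\tag{S.19}$$
By (S.4), $\|W_a\|\le Cn^{-\alpha\epsilon_1/2}$ on every $q$-separated set.

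*Step 2: fluctuations.* Both $S^\circ$ and $(S\setminus\{x\})^\circ$ are $q$-separated. Each contains $S^\circ\setminus\{x\}$ and at most $3^d$ further sites. By (S.17), moving one site therefore changes $\mathcal F_a(S_n^\circ)$ by at most $Cn^{-\alpha\epsilon_1/2}$. McDiarmid's inequality gives
$$\mathbb P\big\{|\mathcal F_a(S_n^\circ)-\mathbb E\mathcal F_a(S_n^\circ)|>n^{1/2-\alpha\epsilon_1/4}\big\}\le2\exp(-cn^{\alpha\epsilon_1/2}).$$
By (S.4) and a union bound over a polynomial net, the deviation is $O(n^{1/2-\epsilon})$ uniformly in $a$, with probability tending to one.

*Step 3: the mean.* Let $\lambda=a_0/a$. We make three comparisons.

First, indicating the design by a subscript, (2.1) gives
$$K_S[g_{(\mu_*,a)}]=\lambda^{d-2\delta}K_{\lambda S}[g_0],\qquad K_S[m]=\lambda^dK_{\lambda S}[m(\lambda\,\cdot)] .$$
Since $m(\lambda\omega)/m(\omega)=1+O(|\lambda-1|)$ uniformly, the min–max principle gives
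$$F_a(S_n^\circ)=F_{a_0}(\lambda S_n^\circ)+O(n|\lambda-1|).$$

Second, the sets $\lambda S_n^\circ$ and $(\lambda S_n)^\circ$ differ only through sites of $S_n$ that have a neighbor at a distance between $q$ and $q/\lambda$. The expected number of these sites is at most $Cn^2q^d|\lambda-1|\le Cn|\lambda-1|$.

Third, by (R), the laws of $x_1$ and $\lambda x_1$ are within $C|\lambda-1|$ in total variation. So $\lambda S_n$ can be coupled with a copy of $S_n$ in such a way that on average at most $Cn|\lambda-1|$ sites differ. Each such site alters the thinned set by a bounded number of points.

Applying (S.18) to the last two comparisons, we obtain
$$|\mathbb E\mathcal F_a(S_n^\circ)|\le Cn|a-a_0|\le Cn^{1/2-\epsilon_1}.$$

*Step 4: conclusion.* Steps 2 and 3, with (S.17) and (S.19), give
$$|\mathcal F_a(S_n)|\le Cn^{1/2-\epsilon}(1+\|W_a\|_F).$$
The integral formula gives $\mathcal F_a(S_n)=\operatorname{tr}(\Sigma_0^{-j}W_a)+O(\|W_a\|_F^2)$. Finally, (S.1) and Step 1 give $\|W_a\|_F\le Cn^{1/2-\epsilon}$, so the quadratic term obeys the required bound. ∎

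The fourth lemma is a quadratic expansion. Let $A$ be a real symmetric matrix with $\|A\|\le C$, whose eigenvalues have mean $\bar A$ and variance $v^2\ge c$. Put
$$\xi_n=\frac1{\sqrt{2n}}\Big(|Y|^2-n,\ \frac{Y^\top(A-\bar AI)Y}{v}\Big),\qquad y=\sqrt{\frac n2}\,\big(u+\tau\bar A,\ v\tau\big).$$
By Lyapunov's theorem, $\xi_n\to\mathcal N(0,I_2)$ uniformly over such $A$. Set $H=uI+\tau A$ and $z=\sqrt n(|u|+|\tau|)$, so that $z\asymp|y|$. For positive definite $B$, write $\mathcal L(B)=-\frac12\log\det B-\frac12Y^\top B^{-1}Y$.

**Lemma 8.** *Consider a nonrandom family of quadruples $(B,B',u,\tau)$ with polynomial nets, where $B$ and $B'$ are real symmetric with spectra in $[c,C]$. Suppose that*
$$z+\|B'-I\|_F\le C\sqrt{\log n},\qquad\|B-B'\|\le\frac{Cz}{\sqrt n},\qquad\|B-B'-H\|_F+|\operatorname{tr}\{H(B'-I)\}|\le\frac{Cz}{\log n}.$$
*Then, with probability tending to one and uniformly over the family,*
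$$\mathcal L(B)-\mathcal L(B')=y\cdot\xi_n-\tfrac12|y|^2+O\big((1+|y|)/\sqrt{\log n}\big).$$

*Proof.* Put $Q=B'^{-1}-B^{-1}=B'^{-1}(B-B')B^{-1}$. Both $\|B-I\|_F$ and $\|B'-I\|_F$ are $O(\sqrt{\log n})$. The hypotheses therefore give
$$\|Q\|+\|H\|\le Cz/\sqrt n,\qquad\|Q-H\|_F+\|QB'-H\|_F\le Cz/\log n .$$
Expanding $\log\det(B^{-1}B')=\log\det(I-QB')$, we obtain
$$\mathcal L(B)-\mathcal L(B')=\tfrac12(Y^\top QY-\operatorname{tr}Q)-\tfrac12\operatorname{tr}\{Q(B'-I)\}-\tfrac14\operatorname{tr}\{(QB')^2\}+O(z^3/\sqrt n).$$
The second term is $O(z/\sqrt{\log n})$. The third is $-\frac14\|H\|_F^2+O(z^2/\log n)$, and $\frac14\|H\|_F^2=\frac12|y|^2$.

For symmetric $X$, the Hanson–Wright inequality bounds $|Y^\top XY-\operatorname{tr}X|$ by $2\sqrt x\|X\|_F+2x\|X\|$ with probability at least $1-2e^{-x}$. Apply it to $X=Q-H$ over a polynomial net, with $x=C\log n$. The first term is then
$$\tfrac12(Y^\top HY-\operatorname{tr}H)=y\cdot\xi_n,$$
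up to an error $O((1+z)/\sqrt{\log n})$. ∎

*Proof of Theorem 3(i).* If the shape is known, then $W_{\hat\eta}=W_{\hat a_n}$. Lemma 7, (S.5) and (S.16) give (S.8), and hence (1.1).

*Proof of Theorem 3(ii).* Take $A=\Sigma_0^{-1}-I$, so that $\bar A=\bar\lambda_n-1$ and $v=v_n$. By (S.12), $v_n\ge c$. If $\lambda_j$ are the eigenvalues of $\Sigma_0$, then (S.12) and Lemma 3 give
$$n\bar A=\sum_j\frac{(\lambda_j-1)^2}{\lambda_j}-\operatorname{tr}(\Sigma_0-I)\ge cn-Cn^{11/12}.$$
This proves the assertions about $b_n$ and $v_n$.

*The effect of the shape.* Let $s\le n^{-1/3}$ and $\tau=1-n^{-s/d}$, so that $\tau\sim s\log n/d$. Put $L_n(\omega)=\log(\langle\omega\rangle/n^{1/d})$. Lemma 1(a) gives
$$w_\eta=\langle\omega\rangle^{-s}w_{(\mu_*,a)}+O(s)=(1-\tau)w_{(\mu_*,a)}+O\{s(1+|L_n|)\}.$$

We now bound $T[|L_n|]$. For the negative part, Lemma 2 gives $\|T[L_n^-]\|_F^2\le C\int(L_n^-)^2\le Cn$. For the positive part, let $x\ge0$. On a set of sites with separation $e^{-x}n^{-1/d}$, Jensen's inequality and Lemma 2(c) give
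$$\|T[L_n^+]\|\le\alpha^{-1}\log(1+Ce^{\alpha x})\le x+C .$$
For the full design, the number of eigenvalues of $T[L_n^+]$ above $x+C$ is thus at most the number of sites with a neighbor closer than $e^{-x}n^{-1/d}$. That number has mean at most $Cne^{-dx}$. Integrating against $(x+C)\,dx$ gives $\|T[L_n^+]\|_F^2=O_p(n)$. Since $q_n\ge n^{-4}$, we also have $\|T[|L_n|]\|\le C\log n$.

Writing $\widetilde X=\Sigma_0^{-1/2}X\Sigma_0^{-1/2}$, we conclude that
$$\widetilde W_\eta=\tau A+(1-\tau)\widetilde W_a+E_\eta,\qquad\|E_\eta\|_F\le\frac{C\tau\sqrt n}{\log n},\qquad\|E_\eta\|\le C\tau.\tag{S.20}$$

*Localization.* By (S.16), both (S.20) and Lemma 7 apply at $\hat\eta$. From (S.5) and (S.20),
$$\|W_{\hat a_n}\|_F\le C\big(\sqrt{\log n}+\hat\tau\sqrt n\big).$$
Taking traces in (S.20) gives
$$cn\hat\tau\le C\sqrt{n\log n}+Cn^{1/2-\epsilon}\big(\sqrt{\log n}+\hat\tau\sqrt n\big)+Cn\hat\tau/\log n .$$
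Hence, with probability tending to one, the maximizer lies in the set on which (S.16) holds and $z+\|W_a\|_F\le C\sqrt{\log n}$.

*Maximization.* On that set take $B=(1+u)(I+\widetilde W_\eta)$ and $B'=I+\widetilde W_a$. Then $\mathcal L(B)-\mathcal L(B')=\ell(u,\eta)-\ell(0,(\mu_*,a))$, and
$$B-B'-H=u\tau A+(u-\tau-u\tau)\widetilde W_a+(1+u)E_\eta,$$
$$\operatorname{tr}\{H(B'-I)\}=(u-\tau)\operatorname{tr}(\Sigma_0^{-1}W_a)+\tau\operatorname{tr}(\Sigma_0^{-2}W_a).$$
By (S.20) and Lemma 7, the hypotheses of Lemma 8 hold.

What remains is the usual projection onto a half-plane, as in Self and Liang (1987). On $\{y_2\ge0\}$, the function $y\cdot\xi_n-\frac12|y|^2$ is maximal at $y^*=(\xi_{1n},\xi_{2n}^+)$. At any other $y$ it falls short of the maximum by at least $\frac12|y-y^*|^2$.

With $a=\hat a_n$ held fixed, $y^*$ corresponds to a point of the localized set with probability tending to one. Comparing the likelihoods at $\hat y$ and $y^*$ gives
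$$|\hat y-y^*|^2\le C(1+|\hat y|+|y^*|)/\sqrt{\log n}.$$
So $\hat y=y^*+o_p(1)$. Both expansions follow from $\sqrt{n/2}\,\hat u=\hat y_1-b_n\hat y_2$ and $\hat\tau\sim\hat s\log n/d$.

*Proof of Theorem 3(iii).* The rate for $\hat a_n$ is contained in (S.16). Also $\hat\mu_n-\mu_*=o_p(n^{-1/2})$, trivially for known shape and by (ii) otherwise. The assertion about $\hat\sigma_n^2$ now follows from (2.2). ∎

### S2.4. Proof of Proposition 1

Here $\delta=1$, $\theta=\sigma^2/a$, and $G_n$ has entries $(a-|i-j|/n)_+$. Fix a nonzero residue class of $n$ modulo $4$. Write $na=k+t$ with $k=\lfloor3n/4\rfloor$. The true value $t_0$ is $1/2$ if $n\equiv2\pmod4$, and is $1/4$ or $3/4$ if $n$ is odd.

In the proof of Lemma 5, every subinterval of $(0,1)$ of length $2L/n$ is now good. So (S.10) holds with $\Xi_n$ bounded, and (S.16) gives $\hat t\to t_0$ in probability.

For $t\in[0,1]$ the matrix $G_n$ is affine in $t$. Thus $\widetilde\Sigma_a=I+\tau A$, where $\tau=t-t_0$ and $A$ does not depend on $t$. Theorem 1, applied at $t=0$, gives $\|A\|\le C$.

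The $n-1$ consecutive increments of the field have covariance matrix
$$\frac{2\theta}n\Big\{I-\tfrac12(E+E^\top)\Big\},$$
where $E$ has $1-t$ on its $k$th superdiagonal, $t$ on the next one, and zeros elsewhere. The nonzero rows and the nonzero columns of $E$ have disjoint index sets. Hence the matrix in braces has determinant $\det(I-\frac14E^\top E)$.

The matrix $E^\top E$ vanishes outside a block of order $n-1-k\sim n/4$. Up to a rank-one term, this block is tridiagonal Toeplitz with symbol $1-2t(1-t)(1-\cos\omega)$. Passing from the observations to their increments is a compression of codimension one. Eigenvalue interlacing therefore gives
$$\frac1n\log\det(I+\tau A)\to\Upsilon(t)-\Upsilon(t_0),\qquad\Upsilon(t)=\frac1{4\pi}\int_0^\pi\log h(t,\omega)\,d\omega,$$
where $h(t,\omega)=\frac34+\frac12t(1-t)(1-\cos\omega)$.

The left side is holomorphic and bounded on a fixed disc in $\tau$. By Vitali's theorem,
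$$\bar A\to\Upsilon'(t_0),\qquad v^2\to-\Upsilon''(t_0)-\Upsilon'(t_0)^2 .$$
The second limit is positive. Indeed, $\partial_t^2h=-(1-\cos\omega)$, so the Cauchy–Schwarz inequality gives
$$-\Upsilon''>\frac1{4\pi}\int_0^\pi\Big(\frac{\partial_th}h\Big)^2d\omega\ge4\,\Upsilon'^2 .$$

Now (S.5) gives $z\le C\sqrt{\log n}$ at the maximizer. Apply Lemma 8 with $B=(1+u)(I+\tau A)$ and $B'=I$. This time $\tau$ may take either sign, so $\hat y=\xi_n+o_p(1)$. Therefore
$$\sqrt n\,(\hat\theta_n-\theta_0)\xrightarrow{\mathcal D}\mathcal N\Big(0,\ 2\theta_0^2\Big\{1+\frac{\Upsilon'(t_0)^2}{-\Upsilon''(t_0)-\Upsilon'(t_0)^2}\Big\}\Big).$$
Finally, $\Upsilon'(t_0)$ is a positive multiple of $1-2t_0$, so it vanishes exactly when $t_0=1/2$. The two odd residue classes give the same variance because $\Upsilon(t)=\Upsilon(1-t)$. ∎
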